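# Quasi-Polynomial and Subexponential Bounds for Interior Continuation Methods on Nonmonotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Megiddo and Mizuno approach the linear complementarity problem with an $L_*$-matrix $M$ by tracing solutions of

$$x_iy_i=ta_i\ \ (i=1,\dots,n),\qquad y=Mx+q+tb,\qquad (x,y)\ge0 \tag{$*$}$$

from $t=\infty$ toward $t=0$. The choice $a=0$ gives Lemke's method, and $a>0$ gives an interior trajectory. We bound the number of Newton steps needed to trace the interior trajectory with $a=(1/n,\dots,1/n)$. We assume that the entries of $M$ and $q$ lie in $[-1,1]$ and that a modulus of the $L_*$ property is bounded below by a constant. These assumptions admit all bimatrix games.

1. If $b$ is drawn from an explicit distribution, then with probability at least $1-1/n$ accuracy $\varepsilon$ is reached in $(n/\varepsilon)^{O(\log^3n/\varepsilon^2)}$ steps. In particular, an interior point method finds approximate Nash equilibria in quasi-polynomially many steps.
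2. If $b$ is any vector in $[1,2]^n$ plus uniform noise of inverse polynomial size at most $1/n$, the expected number of steps is $(n/\varepsilon)^{O((n/\varepsilon)^{2/3})}$.
3. For such $b$ sufficiently near $(1,\dots,1)$ and a small fixed target value of $t$, there are problems on which Lemke's method needs $2^{\Omega(n)}$ pivots while the interior method takes $n^{O(\sqrt n)}$ expected steps. On other problems the interior method needs $2^{\Omega(\sqrt n)}$ steps.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem is

LCP$[M,q]$: Find $(x,y)\ge0$ such that $y=Mx+q$ and $x^Ty=0$.

We write $\mathbf e=(1,\dots,1)^T$, $X=\operatorname{diag}x$, $\bar M=(M+M^T)/2$ and $u^+=\max\{0,u\}$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. A pair $(x,y)\ge0$ is an *$\varepsilon$-solution* if

$$x^Ty\le\varepsilon\quad\text{and}\quad\|y-Mx-q\|_\infty\le\varepsilon .$$

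To fix the scale, we assume throughout that $n\ge2$, $0<\varepsilon\le1$ and

$$|M_{ij}|\le1,\qquad|q_i|\le1\qquad(i,j=1,\dots,n). \tag{1}$$

Define

$$\gamma(M)=\min\Big\{\sum_{i=1}^n\xi_i[M\xi]_i^+\ :\ \xi\ge0,\ \mathbf e^T\xi=1\Big\}.$$

Then $M$ is an $L_*$-matrix (a strictly semimonotone matrix) exactly when $\gamma(M)>0$. This class includes the $P$-matrices and the strictly copositive matrices. Every bimatrix game reduces to a problem with $\gamma(M)\ge1/2$.

Kojima, Megiddo and Mizuno [14] embedded LCP$[M,q]$ in the system

$$Xy=ta,\qquad y=Mx+q+tb,\qquad(x,y)\ge0 . \tag{2}$$

For an $L_*$-matrix, any $a\ge0$ and almost every $b>0$, they showed that (2) has a trajectory whose limit points at $t=0$ solve the problem. They did not estimate the work of tracing it. Two cases are of particular interest.

**(a)** $a=0$. The trajectory is the polygonal path of Lemke's method [16]. Complementary pivoting paths can be exponentially long [19; 21], and for games their endpoints are PSPACE-hard to compute [9].

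**(b)** $a>0$. The trajectory is the smooth curve followed by infeasible interior point methods. The iteration bounds for such curves concern monotone problems and, more generally, sufficient matrices, where they depend on the handicap. See [15], and [5; 18] for recent improvements. For an arbitrary matrix, the method of [12] may stop with a certificate that the handicap exceeds a given value, and that of [26] may stop at a stationary point which is not a solution. We know of no subexponential bound for an interior point method on a class containing the bimatrix games.

Thus [14] carried the interior trajectory over to problems solvable by Lemke's method, but left open whether any of its efficiency comes with it. The purpose of this paper is to show that it does. We analyze an Euler–Newton method and count its iterations in real arithmetic. Let $a=\mathbf e/n$ and let $\gamma(M)$ be bounded below by a constant.

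- For a suitably spread random $b$, the method finds an $\varepsilon$-solution in quasi-polynomially many iterations with high probability (Theorem 4.3 and Corollary 4.5).
- For any $b\in[1,2]^n$, after an inverse polynomial random perturbation, the expected number of iterations is $\exp(O(n^{2/3}\log n))$ for fixed $\varepsilon$ (Theorem 4.2 and Corollary 4.5).
- The second statement is due to the barrier. With the same perturbed vector $b\approx\mathbf e$, Lemke's method can need $2^{\Omega(n)}$ pivots to reduce $t$ to a constant (Theorem 5.2).

These are bounds for the interior point method itself. The enumeration algorithm of Lipton, Markakis and Mehta [17] finds approximate Nash equilibria in time $n^{O(\log n/\varepsilon^2)}$, which is smaller than our bound.

The trajectory may reverse its direction in $t$ and pass close to singular points. We control it through the number of directions in which the barrier fails to make the problem monotone. The region that the trajectory can visit is covered by a moderate number of boxes. On each box a correction of low rank makes the equations strictly monotone, hence injective. A volume estimate then bounds the expected number of steps.

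Several ingredients are borrowed. The algorithm is of a standard type [1]. Measuring a path by the integral of a condition number, and averaging that integral, comes from the work on polynomial systems [2; 22]. The small perturbations are those of smoothed analysis [23]. We use sampling as in [17], and low-rank approximation through the Frobenius norm as in [7]. Complexity exponential only in the number of negative eigenvalues appears in [25]. Our distribution for $b$ is a relative of the exponential perturbations in [13]. The examples iterate a tent map, as in [24].

## 2. Tracing the trajectory

Let $a>0$ and $\mathbf e^Ta\le1$. Put $s=1/t$ and eliminate $y$ from (2). With $z=(x,s)$ and $x>0$, the system becomes

$$H(z)\equiv s(Mx+q)-X^{-1}a=-b . \tag{3}$$

Its Jacobian matrix is

$$DH(z)=\big[\,W(x)+sM,\ \ Mx+q\,\big],\qquad W(x)=\operatorname{diag}(a_i/x_i^2).$$

For $s=0$ the only solution is the point $z^0$ with $x_i=a_i/b_i$. We want to reach $s\ge\lambda$, where $\lambda\ge1$ is given.

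The vector $b$ will be uniformly distributed in a cube

$$Q=c+[0,\sigma]^n,\qquad c\ge\mathbf e,\quad0<\sigma\le1/n .$$

Let $\beta$ be an upper bound on the coordinates of the points of $Q$, and let

$$\Omega_s=\{x>0:-H(x,s)\in Q\}.$$

Apart from (1), the general bounds require only the following condition. Lemma 4.4 verifies it for $L_*$-matrices.

**Condition 2.1.** *A number $R\ge1$ is given such that $\mathbf e^Tx\le R$ for all $x\in\Omega_s$ and $0\le s\le2\lambda$.*

We collect the parameters in

$$N=\max\{10,\ n,\ R,\ \lambda,\ \beta,\ 1/\sigma,\ 1/a_1,\dots,1/a_n\}.$$

If $x\in\Omega_s$ and $0\le s\le2\lambda$, then $a_i/x_i\le N+2N(N+1)\le3N^2$. Hence

$$2N^{-4}\le x_i\le N\qquad(i=1,\dots,n). \tag{4}$$

On the convex set $\{(x,s):x\ge N^{-4}\mathbf e\}$, the matrix $DH$ is Lipschitz continuous with constant $2N^{12}+2N\le\Gamma\equiv N^{13}$.

Let $\omega(z)$ be the minimum of 1 and the $n$th singular value of $DH(z)$, and let $\rho(z)=\omega(z)/\Gamma$. When $\omega(z)>0$, let $\tau(z)$ be the unit vector in the kernel of $DH(z)$ for which

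$$\det\begin{pmatrix}DH(z)\\ \tau(z)^T\end{pmatrix}>0 .$$

At $z^0$ this vector points toward increasing $s$.

By Sard's theorem, $-b$ is a regular value of $H$ for almost every $b\in Q$. The solutions of (3) then form a one-dimensional manifold oriented by $\tau$, and by (4) its part with $0\le s\le2\lambda$ is compact. The curve leaving $z^0$ cannot come back to $s=0$, since it could do so only at $z^0$, where $s$ is increasing. It therefore reaches $s=2\lambda$. Let $T$ be the arc from $z^0$ to the first such point.

**Algorithm.** Start at $z=z^0$. While $s<\lambda$, replace $z$ by

$$z'=z-DH(z)^\dagger\big(H(z)+b\big)+\tfrac1{100}\rho(z)\tau(z),$$

where $\dagger$ denotes the pseudoinverse. On termination, output $x$ and $y=X^{-1}a/s$.

Each iteration is one Newton step for (3), augmented by a linear equation that prescribes the advance along the tangent.

**Lemma 2.2.** *Suppose that Condition 2.1 holds, $b\in Q$, and $-b$ is a regular value of $H$. Then the algorithm stops after at most*

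$$220\,\Gamma\int_T\frac{d\ell}{\omega}$$

*iterations, where $\ell$ is arc length. On the polygonal line joining the iterates, $\|H+b\|\le N^{-13}$. The output is a $((\beta+1)/\lambda)$-solution.*

*Proof:* We show by induction that each iterate satisfies

$$\omega(z)>0,\qquad\|H(z)+b\|\le10^{-4}\omega(z)\rho(z), \tag{5}$$

and lies within distance $N^{-13}$ of $T$. By (4), the latter property makes the Lipschitz bound available on the closed ball $U$ of radius $\rho(z)/10$ about $z$. Below, $\omega,\rho,\tau$ without an argument refer to $z$.

We first describe the solutions in $U$. Let

$$\Phi(w)=DH(z)^\dagger\big(H(w)+b\big)+\tau\tau^T(w-z).$$

Then $\|\Phi(z)\|\le10^{-4}\rho$, and for $w\in U$,

$$\|D\Phi(w)-I\|=\|DH(z)^\dagger(DH(w)-DH(z))\|\le1/10 .$$

By the contraction principle, for each $|\xi|\le\rho/20$ there is exactly one $w(\xi)\in U$ with $\Phi(w(\xi))=\xi\tau$. This equation means that $H(w)=-b$ and $\tau^T(w-z)=\xi$. Call $\pi(z)=w(0)$ the *foot* of $z$. It satisfies $\|\pi(z)-z\|\le2\cdot10^{-4}\rho$.

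Since $D\Phi$ is nonsingular on $U$, the matrix with rows $DH(w)$ and $\tau^T$ has a positive determinant throughout $U$. Thus $\tau^T\tau(w)>0$, and increasing $\xi$ moves $w(\xi)$ in the positive direction of the curve. We add to the induction hypothesis that $\pi(z)\in T$. All the hypotheses hold at $z^0=\pi(z^0)$.

Now suppose that $s<\lambda$. The Newton part of the step is orthogonal to $\tau$ and has length at most $10^{-4}\rho$. Therefore

$$\|z'-z\|^2\le(1+10^{-4})10^{-4}\rho^2,\qquad0.98\,\omega\le\omega(z')\le1.02\,\omega .$$

Because $DH(z)(z'-z)=-(H(z)+b)$, Taylor's formula gives

$$\|H(z')+b\|\le\tfrac12\Gamma\|z'-z\|^2\le0.51\cdot10^{-4}\omega\rho .$$

This proves (5) at $z'$. The same formula gives $\|H+b\|\le2\cdot10^{-4}\omega\rho\le N^{-13}$ on the segment from $z$ to $z'$. Also $\|z'-\pi(z)\|\le N^{-13}$, so $\pi(z')$ is defined.

The point $\pi(z')$ solves (3) and is within $3\cdot10^{-4}\rho$ of $z'$. Hence it equals $w(\xi)$ for some $\xi\in[\rho/200,\rho/20]$. We have $s<2\lambda$ on $U$, so the arc $w([0,\xi])$ lies in $T$. Its length is at least $\rho/200$, and $\omega(w)\le1.1\,\omega$ on it. It therefore contributes at least $1/(220\Gamma)$ to the integral. The arcs of successive iterations do not overlap, which proves the iteration bound.

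Finally, the output satisfies $x^Ty=\mathbf e^Ta/s\le1/\lambda$ and $y-Mx-q=-H(z)/s$. The latter vector has $\infty$-norm at most $(\beta+1)/\lambda$. ∎

## 3. The expected number of iterations

For a nonnegative diagonal matrix $D$, define the *box*

$$\mathcal B(D)=\{x>0:\ W(x)\succeq2D\}.$$

This is a convex set, given by upper bounds on those $x_i$ for which $D_{ii}>0$. Its *index at $s$* is the number of negative eigenvalues of $D+s\bar M$.

**Theorem 3.1.** *Suppose that Condition 2.1 holds and that, for each $s\in(0,2\lambda]$, the set $\Omega_s$ can be covered by at most $J$ boxes of index at most $d$ at $s$. If $b$ is uniformly distributed in $Q$, then the expected number of iterations is at most $JN^{12d+27}$.*

*Proof:* For a matrix $A$ with $n$ rows, let $j(A)=\sqrt{\det AA^T}$, the product of its $n$ singular values. The coarea formula [6, Section 3.2] gives

$$\mathbb E\int_T\frac{d\ell}{\omega}\ \le\ \sigma^{-n}\int_0^{2\lambda}\!\int_{\Omega_s}\frac{j(DH(x,s))}{\omega(x,s)}\,dx\,ds , \tag{6}$$

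where the integrand on the right is taken to be zero at singular points. The numerator contains the least singular value as a factor, so small values of $\omega$ do no harm. We fix $s$ and a box $\mathcal B(D)$ of the cover, and estimate the inner integral over $\Omega_s\cap\mathcal B(D)$.

Let $K$ be the part of the spectral decomposition of $D+s\bar M$ that belongs to its negative eigenvalues. Then

$$\operatorname{rank}K\le d,\qquad D+s\bar M-K\succeq0,\qquad\|K\|\le s\|M\|\le2N^2 .$$

The last bound uses $D\succeq0$. Put $G(x)=W(x)+sM-K$. On $\mathcal B(D)$, the symmetric part of $G(x)$ is at least $W(x)-D\succeq W(x)/2$. Thus $\det G(x)>0$, and the mapping

$$P(x)=H(x,s)-Kx,$$

whose Jacobian matrix is $G(x)$, is strictly monotone on this convex set. In particular, $P$ is injective there. If also $x\in\Omega_s$, then $W(x)\succeq N^{-3}I$, so $\|G(x)^{-1}\|\le2N^3$.

We first compare the integrand with $\det G$. Write

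$$DH=GE,\qquad E=[\,I,\ 0\,]+G^{-1}[\,K,\ Mx+q\,].$$

The second term of $E$ has rank at most $d+1$ and norm at most $8N^5$. Hence at most $d+1$ singular values of $E$ exceed 1, and none exceeds $N^6$. Let $\varsigma$ be the $n$th singular value of $E$. That of $DH$ is at least $\varsigma/(2N^3)$. At regular points we obtain

$$\frac{j(DH)}{\omega}\le2N^3\,\det G\cdot j(E)\max\{1,1/\varsigma\}\le2N^{6d+9}\det G . \tag{7}$$

Next we integrate $\det G$. Since $P$ is injective,

$$\int_{\Omega_s\cap\mathcal B(D)}\det G\,dx=\operatorname{vol}P\big(\Omega_s\cap\mathcal B(D)\big).$$

This image is contained in the sum of $-Q$ and a ball of radius $2N^3$ in the range of $K$. The ball has dimension at most $d$, so it can be covered by $(1+4N^3n/\sigma)^d\le N^{6d}$ balls of radius $\sigma/n$. The sum of $-Q$ and one such ball has volume at most $(\sigma+2\sigma/n)^n\le8\sigma^n$. Therefore

$$\int_{\Omega_s\cap\mathcal B(D)}\det G\,dx\le8N^{6d}\sigma^n . \tag{8}$$

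By (7) and (8), the right side of (6) is at most $32JN^{12d+10}$. Lemma 2.2 now gives the bound $7040\,JN^{12d+23}\le JN^{12d+27}$. ∎

The boxes enter only the analysis. The algorithm does not need to know them.

## 4. Sufficient conditions for a short trajectory

In this section $C$ denotes an absolute constant, not necessarily the same at each occurrence. Let $\Lambda=2\lambda(R+1)$. For $x\in\Omega_s$ with $0<s\le2\lambda$, we write

$$v=s(Mx+q),\qquad\hat y=X^{-1}a .$$

Then $\hat y>0$ and $\hat y-v\in Q$.

Under Condition 2.1, $v$ is a convex combination of $0$, $\Lambda q$ and the columns of $\Lambda M$. Given $\delta>0$, let $m=\lceil16\Lambda^2/\delta^2\rceil$. Let $V_\delta$ be the set of averages of $m$ of these $n+2$ vectors, repetitions allowed. It depends on neither $s$ nor $c$, and

$$|V_\delta|\le(n+2)^m .$$

Draw the $m$ vectors independently, with the weights of the convex combination, and call their average $\tilde v$. Their coordinates lie in $[-\Lambda,\Lambda]$. Hoeffding's inequality [11] therefore gives

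$$\Pr\big(\pm(\tilde v_i-v_i)>u\big)\le\exp(-8u^2/\delta^2)\qquad(u\ge0) \tag{9}$$

for either sign.

The next lemma reduces the iteration bound to a count of the small slack variables.

**Lemma 4.1.** *Suppose that Condition 2.1 holds, $\delta\ge\sigma$, and*

$$\sum_{i=1}^n\exp(-\hat y_i/\delta)\le k\qquad\text{for all }x\in\Omega_s,\ 0<s\le2\lambda . \tag{10}$$

*If $b$ is uniformly distributed in $Q$, then the expected number of iterations is at most $N^{C(1+k+\Lambda^2/\delta^2)}$.*

*Proof:* Fix $s$ and $x\in\Omega_s$. Sample $\tilde v$ as above, and let

$$S=\{i:\ \hat y_i<4\delta\ \text{ or }\ |\tilde v_i-v_i|>\hat y_i/4\}.$$

If $\hat y_i\ge4\delta$, then (9) gives

$$\Pr(i\in S)\le2\exp\big(-\hat y_i^2/(2\delta^2)\big)\le\exp(-\hat y_i/\delta).$$

If $\hat y_i<4\delta$, then $\Pr(i\in S)=1\le55\exp(-\hat y_i/\delta)$. So we can choose $\tilde v\in V_\delta$ for which $|S|\le55k$.

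Put $\tilde y=c+\tilde v$. For $i\notin S$ we have $|\tilde y_i-\hat y_i|\le\sigma+\hat y_i/4\le\hat y_i/2$. Define

$$D_{ii}=\frac{2\tilde y_i^2}{9a_i}\quad(i\notin S),\qquad D_{ii}=0\quad(i\in S).$$

Since $W(x)_{ii}=\hat y_i^2/a_i$ and $\hat y_i\ge2\tilde y_i/3$ for $i\notin S$, we have $x\in\mathcal B(D)$. The matrix $D$ is determined by the pair $(\tilde v,S)$. As $x$ ranges over $\Omega_s$, we thus obtain a cover by at most $(n+2)^m(n+1)^{55k}$ boxes.

It remains to bound their indices. Since $\tilde y_i\ge\hat y_i/2$ and $\hat y_i\ge4\delta$ for $i\notin S$,

$$\sum_{i\notin S}\frac1{D_{ii}}\le18\sum_{i\notin S}\frac{x_i}{\hat y_i}\le\frac{9R}{2\delta}.$$

Consider the symmetric matrix with entries $s\bar M_{ij}/\sqrt{D_{ii}D_{jj}}$, where $i,j\notin S$. By (1), its Frobenius norm is at most $s\sum_{i\notin S}1/D_{ii}\le9\Lambda/(2\delta)$. Hence at most $21\Lambda^2/\delta^2$ of its eigenvalues are below $-1$.

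By the law of inertia, the principal submatrix of $D+s\bar M$ outside $S$ has at most that many negative eigenvalues. By interlacing, the index of the box is at most $55k+21\Lambda^2/\delta^2$. Theorem 3.1 completes the proof. ∎

When the weights $a_i$ are equal, the barrier alone keeps most slack variables away from zero. This gives a bound valid for every cube.

**Theorem 4.2.** *Let $a=\mathbf e/n$, suppose that Condition 2.1 holds, and let $b$ be uniformly distributed in $Q$.*

(i) *The expected number of iterations is at most $N^{C(n\lambda R^2)^{2/3}}$.*

(ii) *If $\bar M$ has at most $\nu$ eigenvalues below $-\alpha$, where $\alpha\ge0$, then it is at most $N^{C(1+\nu+R\sqrt{n\lambda\alpha})}$.*

*Proof:* (i): We have $\exp(-\hat y_i/\delta)\le\delta/\hat y_i=n\delta x_i$. So (10) holds with $k=nR\delta$ for every $\delta>0$. Choose

$$\delta=\big(\Lambda^2/(nR)\big)^{1/3}\ge n^{-1/3}\ge\sigma .$$

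Then $k=\Lambda^2/\delta^2=(nR\Lambda)^{2/3}$. Since $\Lambda\le4\lambda R$, Lemma 4.1 gives the assertion.

(ii): For $x\in\Omega_s$ let $S=\{i:W(x)_{ii}<2s\alpha\}$. Each $i\in S$ satisfies $4n\lambda\alpha x_i^2>1$, so $|S|\le k\equiv2R\sqrt{n\lambda\alpha}$. Let $D_{ii}=0$ on $S$ and $D_{ii}=s\alpha$ elsewhere. Then $x\in\mathcal B(D)$.

The matrix $D+s\bar M$ differs from $s(\alpha I+\bar M)$ by a matrix of rank at most $k$. The index is therefore at most $\nu+k$. There are at most $(n+1)^k$ choices of $S$, and Theorem 3.1 applies. ∎

A much smaller $k$ can be obtained by spreading the coordinates of $c$. Let $U_1,\dots,U_n$ be independent and uniform on $(1,n+1)$, and set

$$c_i=1+\ln U_i,\qquad\sigma=1/n,\qquad\beta=2+\ln(n+1). \tag{11}$$

Given $c$, the vector $b$ is uniform in $Q$, as before.

**Theorem 4.3.** *Let $a>0$ and $\mathbf e^Ta\le1$. Choose $b$ according to (11), and suppose that Condition 2.1 holds with the same $R$ for all possible $c$. Then, with probability at least $1-1/n$, the number of iterations is at most $N^{C\lambda^2R^2\ln n}$.*

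*Proof:* We verify (10) with $\delta=1/2$. Define

$$g(u)=\begin{cases}\tfrac1{50}\exp(-2u)&\text{if }u\ge-1,\\-1&\text{if }u<-1.\end{cases}$$

This function rewards a small slack and penalizes a clearly negative one. The proof has two parts. First we show that $\sum_ig(c_i+\tilde v_i)$ is unlikely to be large for any $\tilde v\in V_\delta$. Then we show that a violation of (10) would make it large.

We claim that

$$\mathbb E\exp g(\ln U_i+h)\le1+1/n\qquad\text{for every }h\in\mathbb R . \tag{12}$$

The variable $\ln U_i+h$ has density $\exp(u-h)/n$ on $I_h=(h,\,h+\ln(n+1))$. Thus

$$\mathbb E\exp g(\ln U_i+h)-1=\frac{\exp(-h)}n\int_{I_h}\big(\exp g(u)-1\big)\exp(u)\,du .$$

For $u\ge-1$ we have $0<g(u)<1$, and hence $\exp g(u)-1\le2g(u)$. The integral over all of $[-1,\infty)$ is therefore at most $\exp(1)/25<0.11$. Below $-1$ the integrand is negative, and its integral over $[-2,-1]$ is less than $-0.14$.

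If $h\ge-2$, the right side is at most $0.11\exp(2)/n<1/n$. If $h<-2$, then $I_h$ either misses $(-1,\infty)$ or contains $[-2,-1]$. In both cases the right side is negative. This proves (12).

By independence, $\mathbb E\exp\sum_ig(c_i+\tilde v_i)\le(1+1/n)^n<3$ for each fixed $\tilde v$. Markov's inequality and a union bound show that, with probability at least $1-1/(2n)$,

$$\sum_{i=1}^ng(c_i+\tilde v_i)\le\ln(6n|V_\delta|)\qquad\text{for all }\tilde v\in V_\delta . \tag{13}$$

Fix a vector $c$ satisfying (13), and let $x\in\Omega_s$ with $0<s\le2\lambda$. Sample $\tilde v$ and write $\Delta_i=\tilde v_i-v_i$. Since $\sigma\le1/2$,

$$\hat y_i-\tfrac12+\Delta_i\le c_i+\tilde v_i\le\hat y_i+\Delta_i .$$

So $g(c_i+\tilde v_i)$ is negative only if $\Delta_i<-\hat y_i-1/2$. By (9), this has probability at most

$$\exp\big(-32(\hat y_i+1/2)^2\big)\le\exp(-8-2\hat y_i).$$

With probability at least $1-2\exp(-8)$ we have $|\Delta_i|\le1/2$, and then $g(c_i+\tilde v_i)\ge\exp(-1-2\hat y_i)/50$. Taking the expectation over the sample, we obtain

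$$\mathbb E\,g(c_i+\tilde v_i)\ge\tfrac1{200}\exp(-2\hat y_i).$$

Summing over $i$ and using (13), we see that (10) holds with

$$k=200\ln(6n|V_\delta|)\le C\Lambda^2\ln n .$$

For every such $c$, Lemma 4.1 bounds the conditional expectation of the number of iterations by $N^{C\Lambda^2\ln n}$. This bound is exceeded by a factor of $2n$ with probability at most $1/(2n)$. Since $\Lambda\le4\lambda R$, the theorem follows. ∎

We now verify Condition 2.1 for $L_*$-matrices. The following lemma is a quantitative form of Theorem 4.5 of [14].

**Lemma 4.4.** *Suppose that $\gamma=\gamma(M)>0$, $\mathbf e^Ta\le1$, $b\ge\mathbf e$ and $s\ge0$. Then every solution of (3) satisfies $\mathbf e^Tx\le1/\gamma$.*

*Proof:* Let $r=\mathbf e^Tx$ and $I=\{i:[Mx]_i>0\}$. Then $\sum_{i\in I}x_i[Mx]_i\ge\gamma r^2$. Since $[Mx]_i\le r$, we also have $\sum_{i\in I}x_i\ge\gamma r$. Multiply the $i$th equation of (3) by $x_i$ and sum over $I$. This gives

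$$1\ge\sum_{i\in I}a_i=s\sum_{i\in I}x_i[Mx+q]_i+\sum_{i\in I}b_ix_i\ge s(\gamma r^2-r)+\gamma r .$$

The right side exceeds 1 if $r>1/\gamma$. ∎

Taking $R=1/\gamma$ and $\lambda=(\beta+1)/\varepsilon$ in Theorems 4.3 and 4.2(i), we obtain the main result.

**Corollary 4.5.** *Let $M$ and $q$ satisfy (1), let $\gamma(M)\ge\gamma>0$, and let $a=\mathbf e/n$.*

(i) *If $b$ is chosen according to (11), then with probability at least $1-1/n$ the algorithm finds an $\varepsilon$-solution in at most*

$$\Big(\frac n{\gamma\varepsilon}\Big)^{C\ln^3n/(\gamma\varepsilon)^2}$$

*iterations.*

(ii) *If $c\in[1,2]^n$ is arbitrary, $0<\sigma\le1/n$, and $b$ is uniform in $c+[0,\sigma]^n$, then it finds an $\varepsilon$-solution in an expected number of iterations at most*

$$\Big(\frac n{\gamma\varepsilon\sigma}\Big)^{C(n/(\gamma^2\varepsilon))^{2/3}}.$$

Consider now a bimatrix game with payoff matrices $A$ and $B$, entries in $[0,1]$, and $n$ pure strategies in total. A pair of mixed strategies is an *$\varepsilon$-equilibrium* if neither player can gain more than $\varepsilon$ by deviating. We use a standard symmetrization. Let $\mathbf 1$ denote an all-ones matrix of the appropriate size, and set

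$$A'=\frac{\mathbf 1+A}2,\quad B'=\frac{\mathbf 1+B}2,\quad Z=\begin{pmatrix}0&A'\\B'^T&0\end{pmatrix},\quad M=\mathbf 1-\frac Z2,\quad q=-\mathbf e .$$

**Corollary 4.6.** *Apply the algorithm to this problem with $a=\mathbf e/n$, accuracy $\varepsilon/256$, and $b$ chosen according to (11). With probability at least $1-1/n$, it stops within $(n/\varepsilon)^{C\ln^3n/\varepsilon^2}$ iterations. The two blocks of its output $x$, normalized to sum to 1, form an $\varepsilon$-equilibrium.*

*Proof:* The entries of $M$ lie in $[1/2,1]$, so $\gamma(M)\ge1/2$ and Corollary 4.5 applies. Let $\eta=\varepsilon/256$, $r=\mathbf e^Tx$ and $\zeta=x/r$. For an $\eta$-solution we have

$$r\ge[Mx]_i\ge1-\eta\quad(i=1,\dots,n),\qquad x^TMx\le(1+\eta)r+\eta .$$

Hence $\zeta^TM\zeta-\min_i[M\zeta]_i\le2\eta/r+\eta/r^2\le4\eta$. Equivalently,

$$\max_i[Z\zeta]_i-\zeta^TZ\zeta\le8\eta . \tag{14}$$

Write $\zeta=(pu,(1-p)w)$, where $u$ and $w$ are mixed strategies. Since $\max_i[Z\zeta]_i\ge1/4$ and $\zeta^TZ\zeta\le2p(1-p)$, inequality (14) implies $p(1-p)\ge1/16$. The left side of (14) is at least

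$$p(1-p)\Big(\max_i[A'w]_i-u^TA'w+\max_j[B'^Tu]_j-u^TB'w\Big).$$

Each player can therefore gain at most $128\eta$ in the game $(A',B')$, and at most $256\eta$ in the game $(A,B)$. ∎

## 5. Examples with long trajectories

We show that the positivity of $a$ is essential in Theorem 4.2, and that the exponent $\sqrt n$ in its second part cannot be lowered by more than a logarithmic factor.

Let $k\ge1$, $n\ge3k+1$, $h=1/(100k)$ and $\eta=h/60$. Name the coordinates of $x$ as $x_0$, then $p_j,w_j,u_j$ for $j=1,\dots,k$, and call the rest *padding* coordinates. Put $r=\mathbf e^Tx$ and $u_0=16h(r-1/2)$. Define an affine mapping $f$ by

$$\begin{aligned}
f_0&=2r-2,\\
f_{p_j}&=f_0+p_j-(2h-u_{j-1}),\\
f_{w_j}&=f_0+w_j-(u_{j-1}-2h),\\
f_{u_j}&=f_0+u_j-(4h-3p_j-3w_j),\\
f_i&=f_0+20\qquad\text{for padding coordinates.}
\end{aligned}$$

Let $Mx+q=f(x)/20$. Then (1) holds and the entries of $M$ lie in $[1/20,1/4]$. In particular, $\gamma(M)\ge1/20$.

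Moreover, $20M$ is the sum of a matrix of rank one and a matrix whose absolute row and column sums are at most 7 and 4. The latter has norm less than 6, and the symmetric part of the former has at most one negative eigenvalue. Thus $\bar M$ has at most one eigenvalue below $-1$.

**Lemma 5.1.** *Suppose that $(x,y,t)$ moves continuously from $t=1$ to $t=1/2$, and that whenever $1/2\le t\le1$,*

$$(x,y)\ge0,\qquad x_iy_i\le\min\{\eta^2,2/n\},\qquad|y_i-f_i(x)-t|\le\eta\quad\text{for all }i .$$

*If $x$ moves along a polygonal line, then this line has at least $2^k$ segments.*

*Proof:* Passing to a subarc, we may assume that $1/2\le t\le1$ throughout. Each of $p_j,w_j,u_j$ is a coordinate $x_i$ with $f_i=f_0+x_i-g_i$, where $g_i$ is the expression in parentheses above. Hence $y_i=x_i-\tilde g_i$, where $|\tilde g_i-(g_i-y_0)|\le2\eta$. Since $x_i-\tilde g_i^+=\min\{x_i,y_i\}\in[0,\eta]$, we obtain

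$$g_i^+-y_0-2\eta\le x_i\le g_i^++3\eta . \tag{15}$$

We show that $y_0$ is small. From $y_0\ge0$ we get $r\ge0.49$ and $u_0\ge-h$. By (15), all the $p_j,w_j,u_j$ are at most $5h$, except that $w_1\le16hr+5h$. Their sum is at most $0.15+0.16r$. A padding coordinate has $y_i\ge19$, so the padding coordinates sum to at most $2/19<0.11$. Therefore

$$x_0\ge0.84r-0.26\ge0.15,\qquad y_0\le\eta^2/0.15\le\eta .$$

It follows that $|r-1+t/2|\le\eta$. So $u_0\le h/2$ at the start of the arc and $u_0\ge7h/2$ at its end. It also follows from (15) that $|x_i-g_i^+|\le3\eta$, and hence

$$\Big|\,u_j-\big(4h-3|u_{j-1}-2h|\big)^+\Big|\le21\eta<h/2\qquad(j=1,\dots,k). \tag{16}$$

Call a value *low* if it is at most $h/2$, and *high* if it is at least $7h/2$. Suppose that $u_{j-1}$ is alternately low and high at $m+1$ successive points of the arc. By (16), $u_j$ is low at all of them. Between any two consecutive ones there is a point with $u_{j-1}=2h$, where $u_j$ is high. Thus $u_j$ alternates at $2m+1$ points.

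By induction, $u_k$ alternates at $2^k+1$ points. It is monotone on each segment, which proves the lemma. ∎

**Theorem 5.2.** *Let $n$ be sufficiently large and let $Q=[1,\,1+1/(4000n)]^n$.*

(i) *For $k=\lfloor(n-1)/3\rfloor$ and every $b\in Q$, Lemke's method with covering vector $b$ needs at least $2^k$ pivots to reduce $t$ to $1/40$.*

(ii) *For $k=\lfloor\sqrt n/9000\rfloor$ and almost every $b\in Q$, the algorithm of Section 2 with $a=\mathbf e/n$, $R=20$ and $\lambda\ge40$ needs at least $2^k$ iterations.*

(iii) *On both problems, for every fixed $\lambda$ and for $b$ uniform in $Q$, that algorithm reaches $t\le1/\lambda$ in $n^{O(\sqrt n)}$ expected iterations.*

*Proof:* Multiplying $y$ and $t$ by 20 turns (2) into the same system with $f(x)$ in place of $Mx+q$. We use these rescaled variables, in which the original value $t=1/40$ becomes $1/2$. In both cases $1/(4000n)\le\eta/2$.

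(i): Since $M$ is positive, Lemke's method, with lexicographic resolution of ties, follows a polygonal line from its initial ray to $t=0$; see [4]. On this line $x_iy_i=0$ and $y-f(x)=tb$. Lemma 5.1 applies. The subarc used in its proof has $r>0$, so it avoids the initial ray, and each of its segments costs a pivot.

(ii): Here $\eta^2\ge2/n$. On the polygonal line joining the iterates, put $t=20/s$ and $y=tX^{-1}a$ wherever $s>0$. Then

$$x_iy_i=t/n,\qquad y-f(x)-tb=-t(H+b).$$

By Lemma 2.2, $\|H+b\|\le N^{-13}\le\eta/2$. Lemma 5.1 applies again.

(iii): Use Lemma 4.4 and Theorem 4.2(ii) with $R=20$ and $\nu=\alpha=1$. ∎

## 6. Concluding remarks

**(A)** For a copositive-plus matrix, [14] replaces $M$ by $M'=M+qq^T$. Lemma 4.6 there shows that an exact solution of LCP$[M',q]$ either yields a solution of LCP$[M,q]$ or proves it infeasible.

Our bounds apply to LCP$[M',q]$ without any modulus such as $\gamma(M)$. Let $M$ be copositive and use the data $(M'/2,q/2)$, which satisfy (1). Multiplying (3) by $x^T$ gives, as in inequality (21) of [14],

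$$1\ge\tfrac s2\big((q^Tx)^2+q^Tx\big)+\mathbf e^Tx\ge\mathbf e^Tx-s/8 .$$

Condition 2.1 therefore holds with $R=2\lambda$. By Theorem 4.3 with $a=\mathbf e/n$, an $\varepsilon$-solution of LCP$[M',q]$ is found in $(n/\varepsilon)^{O(\log^5n/\varepsilon^4)}$ iterations with probability at least $1-1/n$. We do not estimate how its accuracy transfers to LCP$[M,q]$.

**(B)** The restriction to approximate solutions cannot be expected to disappear, since computing an equilibrium to inverse polynomial accuracy is PPAD-complete [3]. Even a small constant accuracy requires time $n^{\log^{1-o(1)}n}$ under the exponential time hypothesis for PPAD [20]; see [10] for the dependence on $\varepsilon$. If that hypothesis holds for randomized algorithms, the quasi-polynomial form of Corollary 4.6 is unavoidable, although the power of $\log n$ may be improvable.

For fixed $\gamma(M)$ and a small fixed $\varepsilon$, and with only an inverse polynomial perturbation of $b$, we have placed the worst-case expected number of iterations between $\exp(\Omega(n^{1/2}))$ and $\exp(O(n^{2/3}\log n))$. The lower bound is tight, up to the logarithm, when $\bar M$ has boundedly many eigenvalues below $-1$. We have not determined the exponent for general matrices. It would also be of interest to extend the analysis to nonlinear mappings, and to the logarithmic tracing procedure for games [8].

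## References

[1] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, 1990.

[2] C. Beltrán and L. M. Pardo, "Smale's 17th problem: average polynomial time to compute affine and projective solutions," *J. Amer. Math. Soc.* **22** (2009) 363–385.

[3] X. Chen, X. Deng and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM* **56** (2009), Article 14.

[4] B. C. Eaves, "The linear complementarity problem," *Management Science* **17** (1971) 612–634.

[5] M. E.-Nagy and L. A. Végh, "Handicap reduction for linear complementarity problems," arXiv:2605.10701, 2026.

[6] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[7] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica* **19** (1999) 175–220.

[8] J. C. Harsanyi, "The tracing procedure: a Bayesian approach to defining a solution for $n$-person noncooperative games," *Int. J. Game Theory* **4** (1975) 61–94.

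[9] P. W. Goldberg, C. H. Papadimitriou and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions," *ACM Trans. Economics and Computation* **1** (2013), Article 9.

[10] N. Golowich, "The fine-grained complexity of approximate Nash equilibrium and free games," arXiv:2609.07136, 2026.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.* **58** (1963) 13–30.

[12] T. Illés, M. Nagy and T. Terlaky, "A polynomial path-following interior point algorithm for general linear complementarity problems," *J. Global Optim.* **47** (2010) 329–342.

[13] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. System Sci.* **71** (2005) 291–307.

[14] M. Kojima, N. Megiddo and S. Mizuno, "A general framework of continuation methods for complementarity problems," *Math. of O.R.* **18** (1993) 945–963. Numbering refers to the report of September 1990.

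[15] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

[16] C. E. Lemke, "Bimatrix equilibrium points and mathematical programming," *Management Science* **11** (1965) 681–689.

[17] R. J. Lipton, E. Markakis and A. Mehta, "Playing large games using simple strategies," in: *Proc. 4th ACM Conference on Electronic Commerce*, 2003, pp. 36–41.

[18] H. Ma, L. A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815, 2026.

[19] K. G. Murty, "Computational complexity of complementary pivot methods," *Math. Programming Study* **7** (1978) 61–73.

[20] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," in: *Proc. 57th FOCS*, 2016, pp. 258–265.

[21] R. Savani and B. von Stengel, "Hard-to-solve bimatrix games," *Econometrica* **74** (2006) 397–429.

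[22] M. Shub, "Complexity of Bezout's theorem VI: geodesics in the condition (number) metric," *Found. Comput. Math.* **9** (2009) 171–178.

[23] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *J. ACM* **51** (2004) 385–463.

[24] M. Telgarsky, "Benefits of depth in neural networks," in: *Proc. 29th COLT*, 2016, pp. 1517–1539.

[25] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Programming* **57** (1992) 279–311.

[26] Y. Ye, "A fully polynomial-time approximation algorithm for computing a stationary point of the general linear complementarity problem," *Math. of O.R.* **18** (1993) 334–345.
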